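\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\sffamily\bfseries A Cram\'er theorem with polynomial prefactors\\ for weak interactions without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tails, at resolution $1/n$, of every function of $n$ independent variables with weak interactions. Down to probabilities $e^{-\gamma n}$ they are given by an entropy minimization over product measures, up to a factor which is polynomial in the exponent and does not depend on $n$. No symmetry, identical distribution, convexity, non-degeneracy or high-temperature condition is assumed. For smaller probabilities the formula can fail. It remains true when one covering number of the gradient is bounded, as it is for U- and V-statistics with index-dependent kernels and for all symmetric functions. For these, the mean-field approximation of the free energy has error $O(\ln n)$ at every temperature.
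\end{abstract}

\section{Introduction}\label{sec:intro}

A confidence statement about a statistic is only as good as our knowledge of its tails. Let $X=(X_1,\dots,X_n)$ have independent components $X_i\sim\mu_i$ in a measurable space $\X$, and let $f:\X^n\to\R$ be bounded and measurable. How small is the probability that $f(X)\ge t$?

For the sample mean the answer is classical. For a product measure $\nu=\prod_i\nu_i$ write $\KL(\nu)=\sum_i\KL(\nu_i,\mu_i)$, and define
\begin{equation}\label{eq:IQ}
I(t)=\inf\{\KL(\nu):E_\nu f\ge t\},\qquad Q(u)=\sup\{E_\nu f:\KL(\nu)\le u\},
\end{equation}
where $\nu$ ranges over product measures only. If $f$ is additive, then $\Pr\{f\ge t\}\le e^{-I(t)}$. Cram\'er's theorem says that this exponent is correct, and in the setting of Bahadur and Rao \cite{BR} the bound is off by a factor of order $\sqrt{I(t)}$. A rare value of a sum is thus explained by a change in the laws of the observations which leaves them independent.

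Maurer and Pontil \cite{MP} singled out a class of nonlinear functions which share many properties of sums. Let $S^k_yx$ be $x$ with its $k$-th component replaced by $y$, and put $D^k_{y,y'}f(x)=f(S^k_yx)-f(S^k_{y'}x)$.

\begin{definition}[\cite{MP}]
The function $f$ has $(a,b)$-weak interactions if $|D^k_{y,y'}f|\le a/n$ and $|D^l_{z,z'}D^k_{y,y'}f|\le b/n^2$ for all $k\ne l$ and all $y,y',z,z'\in\X$.
\end{definition}

Such functions obey a Bernstein inequality \cite{M17,MP}. For $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:bern}
f(X)\le Ef+\sqrt{2\sigma^2(f)u}+(2a/3+3b/2)\,u/n .
\end{equation}
This can identify the exponent only while the last term is negligible. That is not the case for $u$ of order $n$, and for a degenerate statistic, with $\sigma(f)$ of order $1/n$, it is never the case. At the end of \cite{MP} it is asked whether weak interactions satisfy a general large deviation principle of Cram\'er's type.

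We answer this question. For every $\varepsilon>0$ there are $C$ and $\gamma>0$, depending only on $a$, $b$ and $\varepsilon$, such that every $f$ with $(a,b)$-weak interactions satisfies
\begin{equation}\label{eq:quant}
\Pr\{f\ge Q(u)+\varepsilon u/n\}\le u^{C}e^{-u},\qquad
\Pr\{f\ge Q(u)-\varepsilon u/n\}\ge u^{-C}e^{-u}
\end{equation}
for $C\le u\le\gamma n$. The uncertainty in the threshold is an arbitrarily small fraction of the last term in (\ref{eq:bern}), and the prefactor does not involve $n$ or the sample space. In general the restriction $u\le\gamma n$ cannot be removed, but it can for all the concrete examples in \cite{MP}.

The optimization problems in (\ref{eq:IQ}) are not convex and may have a continuum of solutions. Each solution contributes to the tail, so the formula can only be accurate if the solutions are not too numerous. The main step of the proof shows that, at small scales, they form a set of bounded dimension. This comes from a compactness property of the gradient, which is forced by the uniform bound on second differences.

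Section \ref{sec:main} states the results. Section \ref{sec:ex} gives examples, compares with earlier work on them, and shows what cannot be improved. The longer proofs and a table of notation are in the appendix.

\section{Large deviations for functions with weak interactions}\label{sec:main}

Throughout $n\ge2$ and $\mu=\prod_i\mu_i$, and $\nu,\theta$ denote product probability measures. The $\mu_i$ may differ and $f$ need not be symmetric. Lower tails are obtained by passing to $-f$.

\subsection{Notation, the rate function and the gradient}\label{sec:not}

Some blurring of the threshold is unavoidable. If $f$ is $n^{-2}$ times the parity of $n$ fair bits, then $f$ has $(1,2)$-weak interactions and $\Pr\{f\ge n^{-2}\}=1/2$, while $I(n^{-2})=n\ln2$. We therefore fix an arbitrarily large $\beta>0$ and set
\[
P_\beta(t)=E\,e^{-n\beta(t-f(X))_+},\qquad
I_\beta(t)=\inf_\nu\big\{\KL(\nu)+n\beta(t-E_\nu f)_+\big\}.
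\]
If $\xi$ is an independent standard exponential variable, then
\[
P_\beta(t)=\Pr\{f+\xi/(n\beta)\ge t\}\ge\Pr\{f\ge t\}.
\]
Likewise $I_\beta(t)=\inf_{s\le t}\{I(s)+n\beta(t-s)\}$ is the largest $n\beta$-Lipschitz minorant of $I$.

A \emph{field} is a tuple $h=(h_1,\dots,h_n)$ of bounded measurable functions on $\X$, each taken modulo constants. Fields are regarded as vectors in the Hilbert space with norm $\|h\|^2=\sum_i\mathrm{Var}_{\mu_i}(h_i)$. The gradient of $f$ at $\nu$ is the field
\[
\nabla f(\nu)_i(y)=n\,E_{Y\sim\nu}f(S^i_yY).
\]
It has norm at most $a\sqrt n$. For $0<\gamma<1$ let $N(f,\gamma)$ be the least number of balls of radius $\gamma\sqrt n$ which cover
\[
\{\nabla f(\nu):\ d\nu_i/d\mu_i\le1/\gamma\text{ for all }i\}.
\]

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $a,b,\beta>0$. There are $\gamma\in(0,1)$ and $C$, depending only on $a,b,\beta$, such that for all $n$ and $\mu$, all $f$ with $(a,b)$-weak interactions and all $t\in\R$
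\begin{enumerate}
\item[(i)] $P_\beta(t)\ge(2+I_\beta(t))^{-C}e^{-I_\beta(t)}$,
\item[(ii)] $P_\beta(t)\le(2+u)^{C}e^{-u}$ whenever $0\le u\le\min\{I_\beta(t),\gamma n\}$,
\item[(iii)] $P_\beta(t)\le\big(nN(f,\gamma)\big)^{C}e^{-I_\beta(t)}$.
\end{enumerate}
\end{theorem}

In particular, if $I_\beta(t)\le\gamma n$, then
\begin{equation}\label{eq:two}
\big|\ln P_\beta(t)+I_\beta(t)\big|\le C\ln(2+I_\beta(t)).
\end{equation}
Say that a family of functions with $(a,b)$-weak interactions has \emph{compact gradients} if, for each $\gamma$, the numbers $N(f,\gamma)$ are bounded over the family, uniformly in $n$ and $\mu$. For such a family (iii) takes over where (ii) stops. Then (ii) holds for all $u\le I_\beta(t)$ and (\ref{eq:two}) holds for all $t$, with $C$ depending also on the family.

The theorem is proved in Sections \ref{sec:prelim} to \ref{sec:upper}. We first show that, given the rare event, the sample looks like a draw from a product measure which nearly solves the stationarity equations of (\ref{eq:IQ}). We then cover these near-solutions by polynomially many cells, each of which contributes at most $e^{-I_\beta(t)}$ times a polynomial factor.

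The idea of controlling nonlinear large deviations by the complexity of the gradient is due to Chatterjee and Dembo \cite{CD}, and was developed in \cite{E18,Au,Yan,Aug}. In the covering-number versions of that theory, a cover of radius $\gamma\sqrt n$ leaves an error proportional to $n$ in the exponent. One must therefore let $\gamma\to0$, which typically results in an error of the size of a power of $n$. In (iii) the radius stays fixed and this error is replaced by $C\ln n$. Part (ii) needs no complexity assumption.

\subsection{Quantiles, tails and free energy}

\begin{corollary}\label{cor:quant}
For $a,b,\varepsilon>0$ there are $C,\gamma>0$ such that (\ref{eq:quant}) holds for all $f$ with $(a,b)$-weak interactions and all $C\le u\le\gamma n$. For a family with compact gradients it holds for all $u\ge C$.
\end{corollary}

\begin{proof}
Take $\beta=2/\varepsilon$. The definitions give $I_\beta(Q(u)+\varepsilon u/n)\ge u$, so (ii) yields the first inequality. They also give $I_\beta(Q(u))\le u$, so by (i)
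\[
(2+u)^{-C}e^{-u}\le P_\beta(Q(u))\le\Pr\{f\ge Q(u)-\varepsilon u/n\}+e^{-2u}.
\]
The second inequality follows after enlarging $C$.
\end{proof}

Thus moderate deviations are always governed by (\ref{eq:IQ}). If $u_n\to\infty$ and $u_n=o(n)$, then for any sequence with $(a,b)$-weak interactions the upper $e^{-u_n}$-quantile lies between $Q((1-o(1))u_n)-o(u_n/n)$ and $Q((1+o(1))u_n)+o(u_n/n)$.

Where the slope of $I$ is of order $n$, the threshold can be located more precisely.

\begin{corollary}
For $a,b,\beta>0$ there are $C,\gamma>0$ with the following property. If $f$ has $(a,b)$-weak interactions, $I(t)\le\gamma n$, and $I(t)-I(s)\le n\beta(t-s)$ for all $s\le t$, then
\begin{align*}
\Pr\{f\ge t\}&\le(2+I(t))^{C}e^{-I(t)},\\
\Pr\{f\ge t-C\ln(2+I(t))/n\}&\ge(2+I(t))^{-C}e^{-I(t)}.
\end{align*}
For a family with compact gradients the condition $I(t)\le\gamma n$ can be omitted.
\end{corollary}

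\begin{proof}
The assumption gives $I_\beta(t)=I_{2\beta}(t)=I(t)$. Apply (\ref{eq:two}) with $\beta$ and with $2\beta$, and use $P_{2\beta}(t)\le\Pr\{f\ge t-s\}+e^{-n\beta s}P_\beta(t)$ for $s\ge0$.
\end{proof}

\begin{corollary}\label{cor:free}
Let $f$ have $(a,b)$-weak interactions and let $\Phi_\beta=\sup_\nu\{n\beta E_\nu f-\KL(\nu)\}$. With $C,\gamma$ depending only on $a,b,\beta$,
\[
0\le\ln Ee^{n\beta f}-\Phi_\beta\le C\ln\big(nN(f,\gamma)\big).
\]
\end{corollary}

\begin{proof}
The lower bound is the Gibbs variational principle. The range of $f$ is covered by $n$ intervals $[t,t+a/n]$. Each contributes at most $e^{n\beta t+\beta a}P_\beta(t)$ to the expectation. Now use (iii) and $I_\beta(t)\ge n\beta t-\Phi_\beta$.
\end{proof}

\section{Examples and counterexamples}\label{sec:ex}

\subsection{V- and U-statistics}

Fix $m$, and for each $\mathbf j\in\{1,\dots,n\}^m$ let $\kappa_{\mathbf j}:\X^m\to[-1,1]$ be measurable. For $n>m$ the statistics
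\[
V(x)=n^{-m}\sum_{\mathbf j}\kappa_{\mathbf j}(x_{j_1},\dots,x_{j_m}),\qquad
U(x)=\binom nm^{-1}\sum_{j_1<\dots<j_m}\kappa_{\mathbf j}(x_{j_1},\dots,x_{j_m})
\]
have $(2m,4m^2)$-weak interactions \cite{MP}.

\begin{proposition}\label{prop:U}
For each $m$ the family of all these statistics has compact gradients.
\end{proposition}

The proof is in Section \ref{sec:cover}. The results of Section \ref{sec:main} therefore hold at all scales, uniformly in the kernels. In physical terms, the mean-field free energy of a dense $m$-spin system is accurate to $O(\ln n)$ at every temperature and on every spin space.

For one fixed kernel and iid data, large deviation principles are given in \cite{ES,LW}. Kernels with index-dependent weights are treated in \cite{BDM,MBDM}. These results determine the exponent up to $o(n)$, and some allow unbounded kernels, which we do not. Finite-sample bounds are best developed for pair interactions. For couplings of size $O(1/n)$ the mean-field error was bounded by $O(n^{2/3})$ in \cite{JKR} and by $O(n^{1/2})$ in \cite{Aug}. Eldan \cite{E20} obtains logarithmic bounds when the coupling matrix has bounded rank or a rapidly decaying spectrum.

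\subsection{L-statistics, regularization and the Gibbs algorithm}

The other examples in \cite{MP} are Lipschitz L-statistics, the generalization gap of $\ell_2$-regularization, and the free energy and the relative entropy of the Gibbs algorithm. All are invariant under permutations of the sample, which is enough.

\begin{proposition}\label{prop:sym}
The family of all symmetric functions with $(a,b)$-weak interactions has compact gradients, whether or not the $\mu_i$ are equal.
\end{proposition}

This is also proved in Section \ref{sec:cover}. For a fixed smooth functional of an iid sample, finer asymptotics are available from Laplace's method, under assumptions on the optimizers \cite{Bo,BB}. Here nothing is assumed about the optimizers, and $f$ and $\mu$ may change freely with $n$.

\subsection{The size of the prefactor}

The polynomial factor cannot be avoided, and its degree must depend on the parameters. This is visible in a multinomial computation of the kind made in \cite{Ho}. Let the $\mu_i$ be uniform on $d+1$ letters. Let $f$ be a smooth function of the empirical measure $p$, which is at most $\KL(p,\mu_1)$ everywhere and equal to it near $\mu_1$. Then $f$ has weak interactions. Taylor's formula and the convexity of entropy give $nE_\nu f\le\KL(\nu)+O(1)$, so $I_1(t)\ge nt-O(1)$.

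For small $t_0$, there are of order $n^d$ empirical measures with $f\in[t_0/2,t_0]$. By Stirling's formula each has probability of order $n^{-d/2}e^{-nf}$. Some interval $[t,t+1/n]$ receives at least $cn^{d-1}$ of them, and for this $t$
\[
\Pr\{f\ge t\}\ge c\,n^{d/2-1}e^{-I_1(t)} .
\]

\subsection{Failure for very small probabilities}

\begin{proposition}\label{prop:fail}
There is $\beta$ such that for all large $n$ some function $f$ of $n$ fair bits has $(12,72)$-weak interactions and
\[
\Pr\{f\ge1\}\ge e^{n/100}e^{-I_\beta(1)}\ge e^{n/100}e^{-I(1)} .
\]
\end{proposition}

\begin{proof}
Let $d_H$ be the Hamming distance. A greedy choice and Hoeffding's inequality give a set $\mathcal C\subset\{0,1\}^n$ of at least $e^{n/50}$ points at mutual distance at least $2n/5$. Put
\[
\chi(s)=(1-6s)_+^2,\qquad f(x)=\sum_{z\in\mathcal C}\chi(d_H(x,z)/n).
\]
For $n\ge30$ the supports of the summands are more than $2$ apart, so a first or second difference involves at most one of them. Hence $f$ has $(12,72)$-weak interactions. Also $\Pr\{f\ge1\}\ge2^{-n}e^{n/50}$.

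Suppose $E_\nu f\ge1/2$. McDiarmid's inequality gives $\nu\{f=0\}\le e^{-n/288}$. Draw $Y,Y'$ independently from $\nu$ and pass from one to the other a coordinate at a time. All $n+1$ points on the way have law $\nu$, so with probability $1-o(1)$ they lie in one and the same support. It follows that the support of a single summand, say that of $z$, has $\nu$-measure $1-o(1)$.

With $s=E_\nu d_H(Y,z)/n$ we obtain $E_\nu f=\chi(s)+o(1)$, uniformly in $\nu$. Moreover $\KL(\nu)\ge n(\ln2-\mathrm{h}(s))$, where $\mathrm h$ is the binary entropy. Therefore
\[
I_\beta(1)/n\ge\min\Big\{\beta/2,\ \min_{0\le s\le1}\big(\ln2-\mathrm h(s)+\beta(1-\chi(s))\big)\Big\}-o(1).
\]
The inner minimum tends to $\ln2$ as $\beta\to\infty$. So for a suitable $\beta$ and all large $n$ we have $I_\beta(1)\ge n(\ln2-1/100)$.
\end{proof}

Here exponentially many product measures explain the event equally well, and they are macroscopically far apart. The content of Theorem \ref{thm:main} is that this mechanism cannot be reproduced on a smaller scale.

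\section{Summary and some open questions}

Cram\'er's formula holds for all weak interactions, with polynomial precision, from constant confidence levels down to $e^{-\gamma n}$. Below that level it fails in general, and it persists for families with compact gradients.

The constants from our proof are far too large for numerical use. What is the true growth of $C$ and $1/\gamma$ with $\beta a$ and $\beta b$? Can the function $Q$ be estimated from the sample accurately enough to give an empirical form of (\ref{eq:quant})? Is there a version for Markov chains?

\section{Appendix}

Beyond elementary facts we use only the inequalities of McDiarmid, Efron--Stein and Berry--Esseen. The last is needed in the following form. If a sum of independent centred variables, each bounded by $K$ in absolute value, has variance $\sigma^2$, then its distribution function is within $K/\sigma$ of that of $\mathcal N(0,\sigma^2)$.

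\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Reduction to finite spaces.}
The function $f$ is measurable for the $n$-fold product of some countably generated $\sigma$-algebra. Take increasing finite partitions which generate it, and let $f_k$ be the corresponding conditional expectations of $f$ under $\mu$. We view $f_k$ as a function on a product of finite sets, the $i$-th consisting of the atoms of positive $\mu_i$-measure. It has $(a,b)$-weak interactions.

A product measure on these sets lifts to a measure $\nu$ with densities constant on atoms. The entropy is unchanged, $E_\nu f_k=E_\nu f$, and $\nabla f_k(\nu)$ is an orthogonal projection of $\nabla f(\nu)$. So passing to $f_k$ does not decrease $I_\beta$ and does not increase $N$. Furthermore $f_k\to f$ boundedly and $\mu$-almost surely, and coarsening decreases entropy. Hence $P_\beta$ and $I_\beta$ for $f_k$ converge to those for $f$. In proving Theorem \ref{thm:main} we may thus assume that each $\mu_i$ is a measure of full support on a finite set $\X_i$.

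\paragraph{Rescaling.}
Put $H=n\beta f$, $\tau=n\beta t$ and $K=\max\{1,\beta a,\beta b\}$. The first differences of $H$ are at most $K$ and its mixed second differences at most $K/n$. Up to the end of Section \ref{sec:upper}, $c$ and $C$ are positive constants which depend only on $K$ and may change from line to line.

We identify a point $x$ with a product of Dirac measures and write $H(\nu)=E_\nu H$ and $g(\nu)=\beta\nabla f(\nu)$. Set
\[
|h|=\max_i\operatorname{osc}h_i,\qquad
d(\nu,\theta)=\sum_i\mathrm{TV}(\nu_i,\theta_i),\qquad
\ip{h,\theta-\nu}=\sum_i\int h_i\,d(\theta_i-\nu_i),
\]
with total variation normalized to $[0,1]$. Then $\|h\|\le\sqrt n|h|$ and $|\ip{h,\theta-\nu}|\le|h|\,d(\nu,\theta)$. A subscript $B$ on a norm, a pairing or an entropy restricts the sum to $i\in B$.

Changing one factor at a time gives
\begin{equation}\label{eq:lip}
|g(\nu)|\le K,\qquad|g(\nu)-g(\theta)|\le Kd(\nu,\theta)/n .
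\end{equation}
Integration along the path with factors $(1-s)\nu_i+s\theta_i$ then gives
\begin{equation}\label{eq:taylor}
|H(\theta)-H(\nu)-\ip{g(\nu),\theta-\nu}|\le Kd(\nu,\theta)^2/(2n).
\end{equation}
Let $G(\nu,x)$ be the field with components
\[
G(\nu,x)_i(y)=H(\nu_1,\dots,\nu_{i-1},y,x_{i+1},\dots,x_n).
\]
It satisfies (\ref{eq:lip}) in each of its two arguments. Its mean over $x\sim\nu$ is $g(\nu)$, and by telescoping
\begin{equation}\label{eq:tele}
H(x)-H(\nu)=\ip{G(\nu,x),x-\nu}.
\end{equation}

\paragraph{Tilts.}
Let $\mu^h$ be the product measure with factors proportional to $e^{h_i}\mu_i$. If $|h|\le2K$, the densities of the factors lie in $[e^{-2K},e^{2K}]$, so variances under $\mu^h_i$ and $\mu_i$ agree up to a factor $e^{2K}$. For $|h|,|h'|\le2K$ we have
\begin{equation}\label{eq:chi}
\KL(\mu^h)\ge c\|h\|^2,\qquad\sum_i\chi^2(\mu_i^h,\mu_i^{h'})\le C\|h-h'\|^2 .
\end{equation}
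The first bound follows from $\KL(\mu^h_i,\mu_i)=\int_0^1s\,\mathrm{Var}_{\mu_i^{sh}}(h_i)\,ds$. For the second, the $i$-th term is $\mathrm{Var}(e^{h_i-h_i'})/(Ee^{h_i-h_i'})^2$ under $\mu_i^{h'}$, and the exponential function is Lipschitz on bounded sets. By Cauchy--Schwarz
\begin{equation}\label{eq:cs}
d(\mu^h,\mu^{h'})\le C\sqrt n\|h-h'\|,\qquad|\ip{v,\mu^h-\mu^{h'}}|\le C\|v\|\|h-h'\| .
\end{equation}
With (\ref{eq:lip}) this shows that $g(\mu^h)$ and $G(\mu^h,x)$ are $C$-Lipschitz functions of $h$ in the norm $\|\cdot\|$. The same is true if some factors of $\mu^h$ are replaced by fixed measures.

\begin{lemma}\label{lem:conc}
(a) Let $V$ be a Hilbert space valued function of $k$ independent variables, which moves by at most $\ell$ when one variable is changed. Then for $s\ge0$
\[
\Pr\{\|V-EV\|>\ell\sqrt k(1+s)\}\le e^{-2s^2}.
\]
(b) Let $|h|\le2K$ and $Y\sim\mu^h$. Let $v(x)$ be fields with $|v(x)|\le8K$ such that $v(x)_i$ depends only on $x_{i+1},\dots,x_n$. Then
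\[
E\exp\big(\ip{v(Y),Y-\mu^h}-C\|v(Y)\|^2\big)\le1 .
\]
The same holds on a subset of the coordinates.
\end{lemma}

\begin{proof}
(a) Orthogonality of martingale differences gives $E\|V-EV\|\le\ell\sqrt k$. Apply McDiarmid's inequality to $\|V-EV\|$.

(b) A centred variable with $|\zeta|\le8K$ satisfies $Ee^\zeta\le\exp(e^{8K}E\zeta^2)$. Use this and the comparison of variances to integrate out $Y_1$, then $Y_2$, and so on.
\end{proof}

\subsection{The lower bound and the law of a small block}\label{sec:lower}

Write $Z=P_\beta(t)$, and let $P$ be the probability measure with density $e^{-(\tau-H)_+}/Z$ with respect to $\mu$.

Fix an interval $B$ of indices and the coordinates $x_{B^c}$ outside it. Let $\theta$ minimize $\KL_B(\theta)+(\tau-H(\theta))_+$ among the product measures which equal $x$ outside $B$. Denote the minimum by $W$, and put $\kappa=\KL_B(\theta)$ and $\psi=g(\theta)$. Let $Z_B$ be the integral of $e^{-(\tau-H)_+}$ over the coordinates in $B$ with respect to $\mu_B=\prod_{i\in B}\mu_i$.

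\begin{lemma}\label{lem:block}
There is $\lambda\in[0,1]$ with $\theta=\mu^{\lambda\psi}$ on $B$, and $Z_B\ge(2+\kappa)^{-C}e^{-W}$. Moreover there is $c_0=c_0(K)>0$ such that, if $|B|\le c_0n$, then for every event $A$
\begin{equation}\label{eq:dom}
P(A\mid x_{B^c})\le(2+\kappa)^C\,\theta(A)^{1/2}.
\end{equation}
\end{lemma}

For $B=\{1,\dots,n\}$ we have $\kappa\le W=I_\beta(t)$, so the lemma contains Theorem \ref{thm:main}(i).

\begin{proof}
Put $L(\nu)=H(\theta)+\ip{\psi,\nu-\theta}_B$ and $T(\nu)=\KL_B(\nu)+(\tau-L(\nu))_+$. The function $T$ is convex in the tuple of factors. By (\ref{eq:taylor}) it differs from the true objective by a second order term at $\theta$. Hence $\theta$ also minimizes $T$.

Choose $\lambda=0$ if $L(\mu)\ge\tau$. Otherwise choose $\lambda=1$ if $L(\mu^\psi)\le\tau$, and in the remaining case let $\lambda\in(0,1)$ solve $L(\mu^{\lambda\psi})=\tau$. In all cases $\lambda(\tau-L(\mu^{\lambda\psi}))=(\tau-L(\mu^{\lambda\psi}))_+$, and therefore
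\[
T(\theta)\ge\KL_B(\theta)+\lambda(\tau-L(\theta))=\sum_{i\in B}\KL(\theta_i,\mu_i^{\lambda\psi})+T(\mu^{\lambda\psi}).
\]
So $\theta=\mu^{\lambda\psi}$ on $B$, and $W=\kappa+\lambda(\tau-H(\theta))$.

For $Y\sim\theta$, equation (\ref{eq:tele}) gives $H(Y)-H(\theta)=S+R$, where
\[
S=\ip{\psi,Y-\theta}_B,\qquad R=\ip{v,Y-\theta}_B,\qquad v=G(\theta,Y)-\psi .
\]
On $B$ we have $d\mu_B/d\theta=e^{-\kappa-\lambda S}$. Also
\[
\lambda(\tau-H(Y))\le(\tau-H(Y))_+\le(\tau-H(\theta))_++S_-+|R| ,
\]
and consequently
\begin{equation}\label{eq:sand}
e^{-W-\lambda S-S_--|R|}\le e^{-(\tau-H(Y))_+}\frac{d\mu_B}{d\theta}\le e^{-W+|R|}.
\end{equation}

The restriction of $v$ to $B$ has mean zero and moves by at most $K\sqrt{|B|}/n$ when one coordinate is changed. By Lemma \ref{lem:conc}(a)
\begin{equation}\label{eq:v}
\theta\{\|v\|_B>K(1+s)|B|/n\}\le e^{-2s^2}.
\end{equation}
Together with Lemma \ref{lem:conc}(b) this gives
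\[
\theta\{|R|>s\}\le2e^{-s/2}+\theta\{C\|v\|_B^2>s/2\}\le Ce^{-cs}.
\]

The variable $S$ is a sum of independent centred terms bounded by $K$. Its variance $\sigma^2$ satisfies $\lambda^2\sigma^2\le C\kappa$, by (\ref{eq:chi}). If $\sigma\le20K$, then $|S|\le40K$ with probability at least $3/4$. Otherwise put $\ell=\min\{\sigma,20K/\lambda\}\ge20K$. The Berry--Esseen inequality gives
\[
\theta\{0\le S\le\ell\}\ge\frac{0.24\,\ell-2K}\sigma\ge\frac{\ell}{8\sigma}\ge\frac c{\sqrt{1+\kappa}} .
\]
In both cases $\lambda S+S_-\le C$ with probability at least $c/\sqrt{1+\kappa}$. At most half of this probability is lost by also requiring $|R|\le C\ln(2+\kappa)$. The left side of (\ref{eq:sand}) now gives the bound on $Z_B$.

Finally, by Cauchy--Schwarz and Lemma \ref{lem:conc}(b) applied to $\pm4v$,
\[
Ee^{2|R|}\le2\big(Ee^{C\|v\|_B^2}\big)^{1/2}.
\]
By (\ref{eq:v}) this is bounded by a constant if $|B|/n$ is small enough. The right side of (\ref{eq:sand}) then gives
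\[
P(A\mid x_{B^c})\le Z_B^{-1}e^{-W}E[e^{|R|}1_A]\le(2+\kappa)^C\theta(A)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Local compactness of the gradient}\label{sec:compact}

A Lipschitz gradient on a Hilbert space need not be a compact map, as the identity shows. A gradient which is Lipschitz from $L_1$ to $L_\infty$ behaves differently. The next lemma is in the spirit of H\'ajek's theorem on the compactness of derivatives on $c_0$ \cite{Ha}. Its proof combines Maurey's sampling argument \cite{Pi} with Landau's interpolation between a function and its second derivative.

\begin{lemma}\label{lem:abstract}
For every $\eta>0$ there are $m$ and $L$ with the following property. Let $(\Omega,\pi)$ be a finite probability space, and let $\mathcal W\subset\R^\Omega$ contain all $w$ with $\|w\|_\infty\le L$. Suppose $F:\mathcal W\to\R$ and $F':\mathcal W\to\R^\Omega$ satisfy $F'(0)=0$ and, for all $w,w'\in\mathcal W$,
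\begin{align*}
\|F'(w)-F'(w')\|_\infty&\le\|w-w'\|_1,\\
\Big|F(w')-F(w)-\int F'(w)(w'-w)\,d\pi\Big|&\le\tfrac12\|w-w'\|_1^2 .
\end{align*}
Then among any $m$ members of $\mathcal W$ in the unit ball of $L_2(\pi)$ there are two with $\|F'(w)-F'(w')\|_2\le\eta$.
\end{lemma}

\begin{proof}
Take an integer $k\ge(26/\eta)^2$ and set
\[
m=2(2k^2+1)^k+2,\qquad p=(2k^2+1)^{2m},\qquad L=2k^3p .
\]
Let $w_1,\dots,w_m$ be given. Note that $\|F'(w_\alpha)\|_\infty\le1$.

\emph{Discretization.} Replace $w_\alpha$ by zero where $|w_\alpha|>k$, and elsewhere round it towards zero to a multiple of $1/k$. The resulting functions, together with the functions $\lfloor kF'(w_\alpha)\rfloor$, generate a partition of $\Omega$ into at most $p$ atoms. Call an atom $A$ heavy if $\pi(A)\ge1/(k^2p)$. The other atoms have total measure at most $1/k^2$. Let $v_\alpha$ be the rounded version of $w_\alpha$, set to zero outside the heavy atoms. Then $\|v_\alpha\|_2\le1$ and $\|v_\alpha-w_\alpha\|_1\le3/k$.

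Put $e_A=1_A/\pi(A)$ for heavy $A$ and $e_A=0$ otherwise. Let $\Pi$ be the orthogonal projection onto the span of the $e_A$. Since $F'(w_\alpha)$ varies by at most $1/k$ on each atom, it is within $2/k$ of its projection, and so
\begin{equation}\label{eq:proj}
\|F'(w_\alpha)-\Pi F'(v_\alpha)\|_2\le5/k .
\end{equation}

\emph{Sampling.} Draw atoms $A_1,\dots,A_k$ independently according to $\pi$. For $v=v_\alpha$ put $Z_l=v(A_l)e_{A_l}$ and $\hat v=k^{-1}\sum_lZ_l$. Then
\[
EZ_l=v,\qquad E\|Z_l\|_1^2\le1,\qquad\|Z_l\|_\infty\le k^3p .
\]
Fix $z$ with $\|z\|_\infty\le k^2p$, and pass from $v+z$ to $\hat v+z$ by adding the terms $(Z_l-v)/k$ one at a time. All intermediate points belong to $\mathcal W$. At each step the linear term in the expansion of $F$ has mean zero, and the absolute value of the remainder has mean at most $2/k^2$. Thus
\[
|EF(\hat v+z)-F(v+z)|\le2/k .
\]
Use this with $z=0$ and with $z=e_A/\sqrt k$ for a heavy atom $A$, subtract, and expand $F$ in the direction $z$. This gives
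\[
\Big|E\int(F'(\hat v)-F'(v))e_A\,d\pi\Big|\le\sqrt k\Big(\frac4k+\frac1k\Big)=\frac5{\sqrt k}.
\]
By the Efron--Stein inequality the integral has variance at most $2/k$. Its second moment is therefore at most $27/k$. Summing over heavy atoms with weights $\pi(A)$, we get
\[
E\|\Pi(F'(\hat v)-F'(v))\|_2^2\le27/k .
\]

\emph{Counting.} Average the last bound over $\alpha$. For some outcome of the sample, at least $m/2$ indices satisfy $\|\Pi(F'(\hat v_\alpha)-F'(v_\alpha))\|_2\le8/\sqrt k$. But $\hat v_\alpha$ is determined by $k$ numbers, each with at most $2k^2+1$ possible values. So two of these indices have $\hat v_\alpha=\hat v_{\alpha'}$. By (\ref{eq:proj})
\[
\|F'(w_\alpha)-F'(w_{\alpha'})\|_2\le16/\sqrt k+10/k\le\eta .\qedhere
\]
\end{proof}

The sampling step magnifies a perturbation by the factor $L$. For probability densities there is room to do so only if the perturbation is small. This is the source of the restriction $u\le\gamma n$.

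\begin{lemma}\label{lem:local}
There are $m$ and $\gamma_0>0$, depending only on $K$, with the following property. If a set of fields with $|h|\le K$ lies in a ball of radius $s\le\gamma_0\sqrt n$, then their gradients $g(\mu^h)$ are covered by $m$ balls of radius $s/8$.
\end{lemma}

\begin{proof}
Let $\nu=\mu^{h_0}$ for one member $h_0$ of the set. Let $\Omega$ be the disjoint union of the $\X_i$, with the measure $\pi=n^{-1}\sum_i\nu_i$. Put $\delta=C_1s/\sqrt n$. For $w\in\R^\Omega$ let $\nu[w]$ have the factors $(1+\delta(w_i-\int w_i\,d\nu_i))\nu_i$, and let $\mathcal W$ consist of those $w$ for which the factors are nonnegative. Then $\mathcal W$ contains all $w$ with $\|w\|_\infty\le1/(2\delta)$, and
\[
d(\nu[w],\nu[w'])\le\delta n\|w-w'\|_1 .
\]
If $C_1$ is large enough, (\ref{eq:chi}) shows that each $\mu^h$ in question equals $\nu[w]$ for some $w\in\mathcal W$ with $\|w\|_2\le1$. Define
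\[
F(w)=\frac{H(\nu[w])-\ip{g(\nu),\nu[w]-\nu}}{Kn\delta^2},\qquad
F'(w)=\frac{g(\nu[w])-g(\nu)}{K\delta},
\]
with the $i$-th component of $F'$ centred under $\nu_i$. The two inequalities required in Lemma \ref{lem:abstract} follow from (\ref{eq:lip}) and (\ref{eq:taylor}).

So, if $\delta\le1/(2L)$, any $m$ of the fields include two whose gradients are within $C\sqrt n\,\delta\eta=CC_1\eta s$ of each other. Choose $\eta$ to make this at most $s/8$, and then choose $\gamma_0$ to ensure $\delta\le1/(2L)$. A maximal set of gradients at mutual distance greater than $s/8$ provides the centres.
\end{proof}

Fix an integer $q=q(K)\ge2/c_0$. For $n\ge q$ divide the indices into consecutive blocks $B_1,\dots,B_q$, each of size at most $c_0n$. For $\boldsymbol\lambda\in\R^q$ let $\boldsymbol\lambda h$ be the field which equals $\lambda_jh$ on $B_j$. The set of nearly stationary fields is
\[
\mathcal S(r)=\big\{h:\ |h|\le K,\ \|h-\boldsymbol\lambda g(\mu^h)\|\le r\text{ for some }\boldsymbol\lambda\in[0,1]^q\big\}.
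\]

\begin{lemma}\label{lem:net}
Let $r\ge1$.

(a) If $1\le s\le\gamma_0\sqrt n$, the part of $\mathcal S(r)$ in any ball of radius $s$ is covered by $(2s)^C$ balls of radius $8r$.

(b) If $r\le\gamma_0\sqrt n/4$ and $\gamma\le\min\{e^{-K},\gamma_0/(4\beta)\}$, all of $\mathcal S(r)$ is covered by $n^CN(f,\gamma)$ balls of radius $8r$.
\end{lemma}

\begin{proof}
(a) Suppose $s>8r$. Lemma \ref{lem:local} splits the set into $m$ parts, on each of which $g(\mu^h)$ is within $s/8$ of a fixed vector $w$. On such a part $h$ is within $r+s/8\le s/4$ of the subspace $\{\boldsymbol\lambda w:\boldsymbol\lambda\in\R^q\}$. The projection of the ball to this subspace is covered by $9^q$ balls of radius $s/4$. So the set is covered by $9^qm$ balls of radius $s/2$. Repeat this at most $\log_2(2s)$ times.

(b) Every $g(\mu^h)$ with $|h|\le K$ is within $\gamma_0\sqrt n/4$ of one of $N(f,\gamma)$ vectors. Hence every $h\in\mathcal S(r)$ is within $\gamma_0\sqrt n/2$ of one of $N(f,\gamma)$ subspaces of dimension at most $q$. Since $\|h\|\le K\sqrt n$, the set is covered by $CN(f,\gamma)$ balls of radius $\gamma_0\sqrt n$. Apply (a) to each of them.
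\end{proof}

\subsection{Proof of the upper bounds}\label{sec:upper}

The oscillation of $H$ is at most $Kn$, so $Z\le e^{Kn-(\tau-H(\mu))_+}\le e^{Kn-I_\beta(t)}$. We may therefore assume that $n$ exceeds any given constant.

For each $x$ and each block $B_j$ apply Lemma \ref{lem:block}, and call the resulting objects $\theta^j,\kappa_j,\psi^j,\lambda_j$. We choose them as functions of $x_{B_j^c}$ alone. Let $h=h(x)$ be the field which equals $\lambda_j\psi^j$ on $B_j$. Thus $|h|\le K$, and $\mu^h=\theta^j$ on $B_j$.

\paragraph{Step 1. The size of $h$.}
We choose $\rho\ge3$ such that
\begin{equation}\label{eq:rho}
P\{\|h\|_{B_j}>\rho/\sqrt q\}\le1/(4q)\quad\text{for all }j .
\end{equation}
For (iii) take $\rho=K\sqrt{qn}$, so that these events are empty.

For (ii) we may assume $Z\ge e^{-u}$, as otherwise there is nothing to prove. Then $P\le e^u\mu$. Let $A$ be the event that the density of $\theta^j$ with respect to $\mu_{B_j}$, evaluated at $x_{B_j}$, is at least $e^{\kappa_j/2}$. The logarithm of this density is $\kappa_j+\ip{h,x-\theta^j}_{B_j}$. Lemma \ref{lem:conc}(b), applied to a small negative multiple of $h$, and (\ref{eq:chi}) give $\theta^j(A^c)\le e^{-c\kappa_j}$. By (\ref{eq:dom}) we get $P(A\mid x_{B_j^c})\ge1/2$ whenever $\kappa_j\ge C$. On the other hand $\mu(A\mid x_{B_j^c})\le e^{-\kappa_j/2}$, by Markov's inequality. So for $s\ge C$
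\[
P\{\kappa_j>s\}\le2P(A\cap\{\kappa_j>s\})\le2e^{u-s/2}.
\]
By (\ref{eq:chi}), condition (\ref{eq:rho}) holds with $\rho=C\sqrt{1+u}$. If $\gamma$ is small and $n$ is large, then $u\le\gamma n$ implies $\rho\le\gamma_0\sqrt n$.

\paragraph{Step 2. Typical points.}
Put $r=C_2\sqrt{\ln\rho}$. The constant $C_2\ge1$ is chosen at the end of this step. A further constant $C_3\ge1$ is determined in Step 3, and neither choice depends on the other.

By Lemma \ref{lem:net}, the set $\{h'\in\mathcal S(C_3r):\|h'\|\le\rho\}$, which contains $0$, has a $16C_3r$-net consisting of its own members, of the size given below. Let $\Gamma$ be the set of gradients $g(\mu^{h'})$ with $h'$ in this net. Then
\begin{equation}\label{eq:Gamma}
|\Gamma|\le\rho^C\ \text{ in case (ii)},\qquad|\Gamma|\le n^CN(f,\gamma)\ \text{ in case (iii)}.
\end{equation}
Let $\varphi^j$ be a point of $\Gamma$ nearest to $\psi^j$, and put $\sigma_j=\|\varphi^j\|_{B_j}$.

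Outside $B_j$ the field $h$ depends on $x_{B_j}$. To deal with this we use a short list of candidates. Let $\mathcal N_j$ consist of the fields $\mathbf s\psi^j$ with $\mathbf s\in[0,1]^q$ and $s_j=\lambda_j$, such that for each $l\ne j$ the number $s_l\|\psi^j\|_{B_l}$ is an integer not exceeding $\rho+2r$. There are at most $(\rho+2r+1)^q$ such fields. Both $\mathcal N_j$ and $\varphi^j$ depend only on $x_{B_j^c}$.

Write $[\nu,x]_j$ for the product measure which equals $\nu$ on the first $j$ blocks and $x$ on the others, and put
\[
\Delta_j(\nu,x)=\|g([\nu,x]_{j-1})-g([\nu,x]_j)\|+\|G(\nu,x)-g([\nu,x]_j)\|_{B_j}.
\]
Call $x$ \emph{typical} if for every $j$ we have $\|h\|_{B_j}\le\rho/\sqrt q$ and
\begin{align}
\|g(x)-\psi^j\|&\le r,\label{eq:T1}\\
\Delta_j(\mu^{h'},x)&\le r\quad\text{for all }h'\in\mathcal N_j,\label{eq:T2}\\
|\ip{\varphi^j,x-\theta^j}_{B_j}|&\le r(\sigma_j+r).\label{eq:T3}
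\end{align}

Fix $x_{B_j^c}$ and draw $x_{B_j}$ from $\theta^j$. For $h'\in\mathcal N_j$ we have $\mu^{h'}=\theta^j$ on $B_j$. So each vector inside a norm in (\ref{eq:T1}) or (\ref{eq:T2}) has mean zero. It moves by at most $K/\sqrt n$ when one coordinate in $B_j$ is changed, and Lemma \ref{lem:conc}(a) applies to it. For (\ref{eq:T3}) apply Lemma \ref{lem:conc}(b) to $\pm cr\varphi^j/(\sigma_j+r)$ with $c$ small. Altogether, the $\theta^j$-probability that one of the three conditions fails is at most $C(\rho+2r+1)^qe^{-cr^2}$.

If $\|h\|_{B_j}\le\rho/\sqrt q$, then $\kappa_j\le C\rho^2$, by (\ref{eq:chi}) and because relative entropy is at most $\chi^2$. By (\ref{eq:dom}) the conditional $P$-probability of a failure is then at most $1/(4q)$, once $C_2$ is large enough. With (\ref{eq:rho}) it follows that the typical points have $P$-measure at least $1/2$. In other words,
\begin{equation}\label{eq:half}
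Z\le2\int_{\text{typical}}e^{-(\tau-H)_+}\,d\mu .
\end{equation}

\paragraph{Step 3. Typical points give nearly stationary fields.}
Let $x$ be typical. By (\ref{eq:T1}) any two of the $\psi^j$ are within $2r$ of each other. Hence $\|h-\lambda_l\psi^j\|_{B_l}\le2r$ and $\lambda_l\|\psi^j\|_{B_l}\le\rho+2r$. Rounding down, we find $h'\in\mathcal N_j$ with $\|h-h'\|\le\sqrt q(2r+1)$.

The Lipschitz property stated after (\ref{eq:cs}) turns (\ref{eq:T2}) into $\Delta_j(\mu^h,x)\le Cr$. Since $[\mu^h,x]_0=x$ and $[\mu^h,x]_q=\mu^h$, summation over the blocks gives
\begin{equation}\label{eq:self}
\|g(\mu^h)-g(x)\|\le Cr,\qquad\|G(\mu^h,x)-g(x)\|\le Cr .
\end{equation}
The first bound and (\ref{eq:T1}) show that $h\in\mathcal S(C_3r)$ for a constant $C_3=C_3(K)$, which we now fix. As $\|h\|\le\rho$, the gradient $g(\mu^h)$ is within $Cr$ of $\Gamma$. Therefore $\|\varphi^j-\psi^j\|\le Cr$ for every $j$. Let $\varphi$ be the field which equals $\varphi^j$ on $B_j$. Then
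\begin{equation}\label{eq:phi}
|\varphi|\le K,\qquad\|h-\boldsymbol\lambda\varphi\|\le Cr,\qquad\|G(\mu^h,x)-\varphi\|\le Cr .
\end{equation}

\paragraph{Step 4. Removing the linear fluctuations.}
The left side of (\ref{eq:T3}) may be of order $\sqrt n$, which is too large for a polynomial prefactor. We absorb it into the multipliers. Put
\[
m_j(s)=\ip{\varphi,\mu^{s\varphi}-x}_{B_j}.
\]
Its derivative is a sum of variances, so $c\sigma_j^2\le m_j'(s)\le C\sigma_j^2$ for $|s|\le2$. By (\ref{eq:T3}), (\ref{eq:phi}) and (\ref{eq:cs}) we have $|m_j(\lambda_j)|\le Cr(\sigma_j+r)$. Let $C_4$ be a large constant.

If $\sigma_j\le C_4r$, set $s_j=0$. Then $|m_j(s_j)|\le Cr^2$.

If $\sigma_j>C_4r$, then $m_j$ has a zero within $Cr/\sigma_j\le1/2$ of $\lambda_j$. Round this zero up to a multiple $s_j$ of $1/(\rho\sigma_j)$. Then $0\le m_j(s_j)\le C\sigma_j/\rho$ and $|s_j|\sigma_j\le\lambda_j\sigma_j+Cr\le C\rho$.

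In both cases
\[
|s_j|\le2,\qquad|s_j-\lambda_j|\sigma_j\le Cr,\qquad m_j(s_j)\ge-Cr^2,\qquad s_jm_j(s_j)\le C .
\]
Given $\varphi$, each $s_j$ has at most $C\rho^2$ possible values. So the pair $(\varphi,\mathbf s)$ belongs to a fixed list of at most $(C\rho^2|\Gamma|)^q$ pairs. With $\nu=\mu^{\mathbf s\varphi}$, the last display and (\ref{eq:phi}) give
\begin{equation}\label{eq:cell}
\|G(\nu,x)-\varphi\|\le Cr,\qquad\ip{\varphi,x-\nu}\le Cr^2,\qquad\ip{\mathbf s\varphi,x-\nu}\ge-C .
\end{equation}

\paragraph{Step 5. The contribution of one pair.}
Now fix a pair $(\varphi,\mathbf s)$ from the list, so that $\nu$ no longer depends on $x$. Let $A$ be the set of all $x$ which satisfy (\ref{eq:cell}), and put $R(x)=\ip{G(\nu,x)-\varphi,x-\nu}$. On $A$ we have, using (\ref{eq:tele}),
\[
\frac{d\mu}{d\nu}(x)=e^{-\KL(\nu)-\ip{\mathbf s\varphi,x-\nu}}\le Ce^{-\KL(\nu)},\qquad
H(x)\le H(\nu)+Cr^2+|R(x)| .
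\]
By Lemma \ref{lem:conc}(b) and the first condition in (\ref{eq:cell}), $\int_Ae^{|R|}d\nu\le2e^{Cr^2}$. Therefore
\[
\int_Ae^{-(\tau-H)_+}d\mu\le e^{Cr^2}e^{-\KL(\nu)-(\tau-H(\nu))_+}\le\rho^Ce^{-I_\beta(t)} .
\]
These sets cover the typical points, so (\ref{eq:half}) gives
\[
Z\le(\rho|\Gamma|)^Ce^{-I_\beta(t)} .
\]
Insert (\ref{eq:Gamma}) and the values of $\rho$ from Step 1. This proves parts (ii) and (iii) of Theorem \ref{thm:main}. \qed

\subsection{Covering numbers of the examples}\label{sec:cover}

We return to an arbitrary space $\X$.

\begin{lemma}\label{lem:junta}
Suppose that for all $x$ we have $|\nabla f(x)-\sum_\alpha p_\alpha V_\alpha(x)|\le\gamma/4$. Here $(p_\alpha)$ is a probability vector, and each $V_\alpha(x)$ is a field with $|V_\alpha(x)|\le A$ which depends measurably on a fixed set of at most $k$ coordinates of $x$. Then $N(f,\gamma)$ is bounded in terms of $A$, $k$ and $\gamma$.
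\end{lemma}

\begin{proof}
The positive operator $T=\sum_\alpha p_\alpha E_\mu[V_\alpha\otimes V_\alpha]$ has trace at most $A^2n$. Let $\eta=\gamma^{k+1}/4$, and let $\mathcal E$ be the span of its eigenvectors with eigenvalue above $\eta^2n$. Then $\dim\mathcal E\le A^2/\eta^2$. If $d\nu_i/d\mu_i\le1/\gamma$ for all $i$, and $v$ is a unit vector orthogonal to $\mathcal E$, then
\[
\Big|\sum_\alpha p_\alpha E_\nu(V_\alpha,v)\Big|\le\gamma^{-k}(Tv,v)^{1/2}\le\gamma\sqrt n/4 ,
\]
where $(\cdot,\cdot)$ is the inner product. So $\nabla f(\nu)=E_{Y\sim\nu}\nabla f(Y)$ is within $\gamma\sqrt n/2$ of the ball of radius $A\sqrt n$ in $\mathcal E$. This ball has a $\gamma\sqrt n/2$-net of bounded size.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:U}]
For $\alpha\in\{1,\dots,n\}^{m-1}$ define $V_\alpha(x)_i(y)$ as follows. Take the multi-indices $\mathbf j$ which contain $i$ and which become $\alpha$ when the first occurrence of $i$ is deleted, and sum their kernels, evaluated at $S^i_yx$. There are at most $m$ such multi-indices. Modulo constants $\nabla V(x)=n^{1-m}\sum_\alpha V_\alpha(x)$, so Lemma \ref{lem:junta} applies with $A=2m$ and $k=m-1$. A U-statistic is a V-statistic with kernels bounded by $n^m/\binom nm\le m^m$, so the same argument covers it.
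\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
We approximate in the manner of Bernstein polynomials. Suppose $\nu^0,\dots,\nu^l$ are random product measures whose factors are martingales for a common filtration, with $\nu^0$ deterministic and $d(\nu^{j-1},\nu^j)\le d_j$. Expand as in (\ref{eq:taylor}). The linear terms have mean zero, so
\begin{equation}\label{eq:mart}
|Ef(\nu^l)-f(\nu^0)|\le\frac b{2n^2}\sum_jd_j^2 .
\end{equation}

Let $0<\varepsilon<1/2$ and $p=\lceil\varepsilon n\rceil$. Put $z=(x_{p+1},\dots,x_n)$ and $F_y(z)=f(y,\dots,y,z)$. Let $\omega$ be the empirical measure of $z$, and let $\hat\omega$ be the empirical measure of $k$ independent draws from $\omega$. We apply (\ref{eq:mart}) twice, starting each time with $\omega$ in each of the last $n-p$ places.

First reveal a random permutation of $z$, one entry at a time, and give each place its conditional law. Then $d_j\le2$, and by symmetry the final value is $F_y(z)$. Next reveal the $k$ draws one at a time, and give each place the conditional expectation of $\hat\omega$. Then $d_j\le n/k$. Together these give
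\[
\big|F_y(z)-E\,F_y(\hat\omega^{\,n-p})\big|\le2b/n+b/(2k).
\]

The difference $F_y(z)-F_{y'}(z)$ is a sum of $p$ first differences of $f$. By symmetry each of them is within $bp/n^2$ of $D^i_{y,y'}f(x)$, for every $i$. Let $V$ be the field all of whose components are $y\mapsto(n/p)F_y(\hat\omega^{\,n-p})$. It satisfies $|V|\le a$ and depends only on the $k$ coordinates which were drawn. Moreover
\[
|\nabla f(x)-EV|\le\frac{bp}n+\frac np\Big(\frac{4b}n+\frac bk\Big).
\]
This is at most $\gamma/4$ if $\varepsilon$ is small, $k$ is large and $n\ge n_0$, all in terms of $b$ and $\gamma$. So Lemma \ref{lem:junta} applies. For $n<n_0$ apply it to the single field $\nabla f(x)$, with $k=n_0$.
\end{proof}

\subsection{Table of notation}

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Symbol & Meaning & Section\\
\hline
$\KL(\nu)$ & entropy of a product measure relative to $\mu$ & \ref{sec:intro}\\
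$I$, $Q$ & rate function and its inverse & \ref{sec:intro}\\
$P_\beta$, $I_\beta$ & tail and rate at resolution $1/(n\beta)$ & \ref{sec:not}\\
$\nabla f$, $N(f,\gamma)$ & gradient and its covering number & \ref{sec:not}\\
$\|h\|$, $|h|$ & Hilbert norm and largest oscillation of a field & \ref{sec:not}, \ref{sec:prelim}\\
$H$, $\tau$, $K$ & rescaled function, threshold and interaction bound & \ref{sec:prelim}\\
$g$, $G$ & gradient of $H$ and its sequential version & \ref{sec:prelim}\\
$\mu^h$ & product measure tilted by the field $h$ & \ref{sec:prelim}\\
$P$ & law of the sample given the smoothed rare event & \ref{sec:lower}\\
$\mathcal S(r)$ & nearly stationary fields & \ref{sec:compact}\\
\hline
\end{tabular}
\end{center}

\end{document}
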